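# Privacy Amplification by Spectral Truncation: Near-Tight Edge Privacy of Analyze Gauss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the edge privacy of the Analyze Gauss mechanism when only its top $k$ eigenpairs are released. The mechanism adds rotation-invariant Gaussian noise of scale $\sigma$ to the adjacency matrix, and its standard guarantee is $\varepsilon=\tilde O(1/\sigma)$. For $n$-node graphs of maximum degree at most $D$, we prove $(\varepsilon,\delta)$-edge differential privacy with
$$\varepsilon=\tilde O\Big(\frac{\sqrt{k/n}}{\sigma}+\frac{\sqrt{D/n}}{\sigma^2}\Big)$$
whenever this value is at most one. No eigengap or incoherence is assumed, and $D=n-1$ covers all graphs. For any fixed $\gamma\in(0,1)$, the second term disappears when $\sigma\sqrt n>(1+\gamma)D$. For large $n$, $k\le n/10$ and small $\delta$, explicit graphs show that the first term is always necessary, and that the second is necessary when $\sigma\sqrt n\le(1-\gamma)D$. In this parameter range, and for $\varepsilon$ below a constant, the two bounds determine the least noise that makes the spectral embedding private, up to logarithmic factors.

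## 1 Introduction

The links of a social or communication network are often confidential, while its community structure is something an analyst would like to publish. Edge differential privacy (DP) makes this requirement precise: adding or removing one link should barely change the distribution of the output.

A simple way to cluster under edge DP is Analyze Gauss (Dwork et al., 2014). One adds Gaussian noise to the adjacency matrix, computes the top $k$ eigenvectors, and clusters their rows. The noise is calibrated as if the whole noisy matrix were published, although all but $k$ of its eigenpairs are discarded.

Koskela, Seif, Poor and Goldsmith (2025) use this mechanism as a baseline. Their error bound is proportional to the noise variance, which is $\tilde O(1/\varepsilon^2)$ under the standard calibration. They propose to reach $\tilde O(1/(n\varepsilon^2))$ with a different mechanism, which flips edges and then shuffles the nodes. We determine how far the baseline itself can be improved. Discarding the lower eigenpairs already amplifies privacy, and it keeps the node identities that a clustering needs.

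**Related Work.** To our knowledge, the only edge-DP guarantee known for the truncated output of Analyze Gauss is the one inherited from the full noisy matrix. Mangoubi and Vishnoi (2022) sharpen its utility analysis while keeping that calibration. The optimality results of Dwork et al. (2014) concern privacy of the rows of a data matrix, which is a different adjacency relation.

Other algorithms obtain better accuracy on structured inputs. Hardt and Roth (2013), Hardt and Price (2014), and d'Orsi and Novikov (2025) exploit incoherence. Fan et al. (2026) design mechanisms for bounded-degree graphs, and reach the spectral error scale $(nD)^{1/4}/\sqrt\varepsilon$ that also appears below. We do not claim better accuracy than these algorithms. Our subject is the actual privacy of adding noise once and truncating.

The closest results in spirit obtain a private output from a perturbed graph that is too lightly perturbed to publish. Dalirrooyfard et al. (2023) and Chandra et al. (2024) do this for cut problems. Cohen-Addad et al. (2026) do it for algorithms that only count degrees in edge-disjoint stars. These results do not cover eigendecomposition. Our argument can be viewed as an infinitesimal version of the shifting argument of Chandra et al., with a shift that depends on the whole noisy matrix.

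We do not use the shuffling bound of Koskela et al. (Theorem 4.1), which cannot hold for all graphs. Join two nodes to each of the other $n-2$, and leave the remaining pairs empty. For a fixed flipping parameter $\varepsilon_0$, these two nodes have the largest noisy degrees with probability $1-o(1)$. The noisy bit between them can then be read after shuffling, so $\varepsilon\ge\varepsilon_0-o(1)$ when $\delta=o(1)$. This is structural re-identification in the sense of Backstrom et al. (2007).

**Our Contributions.** All results concern noise from the Gaussian orthogonal ensemble.

1. **Amplification by truncation.** We bound the privacy loss of the top $k$ eigenpairs on all graphs of maximum degree at most $D$, in the regime $\varepsilon\le1$ (Theorem 4.1). On unrestricted graphs, with $k$ fixed and $\sigma\le\sqrt n$, the bound is $\tilde O(1/\sigma^2)$ instead of $\tilde O(1/\sigma)$.

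2. **Matching examples and a sharp transition.** For large $n$, $k\le n/10$ and small $\delta$, empty and complete bipartite graphs match the bound up to logarithmic factors, outside the window $\sigma\sqrt n=(1\pm\gamma)D$ (Theorem 5.1). Across this window the privacy loss can fall by a power of $n$.

3. **Optimal calibration.** Under the same restrictions, and for $\varepsilon$ below a constant, we determine the least admissible noise variance up to logarithmic factors (Corollary 6.1).

Table 1 compares the calibrations. Proofs are given in the Appendix.

## 2 Problem Statement & Preliminaries

For $1\le D\le n-1$, let $\mathcal G_D$ be the set of simple graphs on $[n]$ with maximum degree at most $D$. We identify a graph with its adjacency matrix $A$. For a symmetric matrix $Y$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, write
$$Y_k=\sum_{a\le k}\lambda_au_au_a^\top,\qquad \Pi(Y)=\sum_{a\le k}u_au_a^\top .$$

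**Definition 1 (Edge DP).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-edge DP on $\mathcal G_D$ if
$$\Pr(\mathcal M(A')\in\mathcal S)\le e^\varepsilon\Pr(\mathcal M(A)\in\mathcal S)+\delta$$
for every measurable $\mathcal S$ and all $A,A'\in\mathcal G_D$ that differ in one edge.

**Definition 2 (Truncated Analyze Gauss).** Let $W$ be symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and independent $\mathcal N(0,2)$ entries on it. The mechanism forms $\tilde A=A+\sigma W$ and releases $\tilde A_k$. We write $\tau=\sigma\sqrt n$.

Koskela et al. give the diagonal the same variance as the other entries. We double it, which makes the noise isotropic in the Frobenius norm and invariant under rotations. Our proofs use this invariance. We also use the standard bound $\Pr(\|W\|>3\sqrt n)\le2e^{-n/4}$.

The release determines the top $k$ eigenvalues and the projector $\Pi(\tilde A)$ almost surely. Running $k$-means on the embedding, or choosing the number of clusters from the gaps between these eigenvalues, is therefore post-processing.

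**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map. We set $\ell=\log(n/\delta)$, and $\tilde O$ hides powers of $\ell$. Constants $C,c>0$ may change between lines and depend only on the fixed parameter $\gamma$ or $\kappa$ of the statement. Both main theorems use the quantity
$$\mathcal E_t=\frac{\sqrt k}{\tau}+\frac{\sqrt{nD}}{\tau^2}\,\mathbf 1\{\tau\le tD\}.$$

## 3 General Framework: Directions That Preserve the Output

Dividing by $\sigma$, we work with $Y=M+W$ for a deterministic $M$ in the space $\mathbb S$ of symmetric matrices. For a Lipschitz vector field $B:\mathbb S\to\mathbb S$, define the Gaussian divergence
$$\nabla^*B=\tfrac12\langle B(Y),W\rangle-\operatorname{div}B(Y).$$
Integration by parts gives $\mathbb E[g\,\nabla^*B]=\mathbb E\langle\nabla g,B\rangle$. For a random scalar, matrix or linear map $X$, write $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$.

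The first lemma is Meyer's (1984) inequality, with an explicit dependence on $p$.

**Lemma 3.1 (Divergence bound).** Let $B$ be a Lipschitz field with values in a fixed subspace $\mathbb T\subseteq\mathbb S$, and let $dB|_{\mathbb T}$ be its derivative along $\mathbb T$. For $p\ge2$,
$$\|\nabla^*B\|_{L^p}\le Cp^2\big(\|B\|_{L^p}+\|dB|_{\mathbb T}\|_{L^p}\big).$$

Call a bounded Lipschitz field $V$ *silent* if $V(Y)u_a(Y)=0$ for all $a\le k$ whenever $\lambda_k(Y)>\lambda_{k+1}(Y)$. A small step along a silent field leaves $Y_k$ unchanged. The second lemma shows that the silent part of a perturbation costs no privacy.

**Lemma 3.2 (Removing a silent field).** Let $E\in\mathbb S$ be fixed, and suppose that $E-B$ is silent. For measurable $\mathcal S$, let $P(M)=\Pr((M+W)_k\in\mathcal S)$. Then, for $p\ge2$,
$$|\partial_EP(M)|\le\|\nabla^*B\|_{L^p}\,P(M)^{1-1/p}.$$

It remains to write an edge perturbation as a silent field plus a remainder that is small and has a small derivative.

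## 4 Privacy Amplification by Truncation

**Theorem 4.1 (Privacy of the top $k$ eigenpairs).** Fix $\gamma\in(0,1)$. Let $n\ge2$, $1\le k\le n$ and $0<\delta\le1/2$. Truncated Analyze Gauss is $(\varepsilon,\delta)$-edge DP on $\mathcal G_D$ whenever
$$C\log^5(n/\delta)\,\mathcal E_{1+\gamma}\le\varepsilon\le1 .$$

The difficulty is that $\lambda_k(Y)-\lambda_{k+1}(Y)$ can be tiny, and then the projector has a large derivative. We smooth the projector over a window of eigenvalues below $\lambda_k$. The window may still be narrow, but the next lemma shows that a narrow window carries little of the mass of any fixed vector.

For an interval $I$, let $N(I)$ be the number of eigenvalues of $Y$ in $I$, and let $\mu_v(I)=\sum_{\lambda_a\in I}\langle v,u_a\rangle^2$.

**Lemma 4.1 (Eigenvectors of a Gaussian deformation).** Fix $\kappa\in(0,1/12)$. Suppose that $\|M\|_F^2\le\kappa^3n^2$ and $\log n\le\Lambda\le cn$, with $n\ge2$. Let $\mathcal V$ be a fixed set of at most $2n$ unit vectors. With probability at least $1-e^{-\Lambda}$, the following hold, where $C_1$ is an absolute constant.

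1. If a closed interval $I$ of radius $r$ has $N(I)\ge C_1\Lambda$, then $r>n^{-1/2}$, and $\mu_v(I)N(I)\le16r^2$ for all $v\in\mathcal V$.
2. For each unit eigenvector $u$ of $Y$ there is $\omega\in\mathbb C$ such that
$$|\omega|\ge(1-6\kappa)\sqrt n,\qquad |v^\top(\omega I-M)u|\le C\sqrt\Lambda\quad\text{for all }v\in\mathcal V .$$

The proof uses the Schur complement method of Erdős, Schlein and Yau (2009). The number $\omega$ is an empirical version of the subordination function of Biane (1997). Finer descriptions of such eigenvectors are known under regularity assumptions on the spectrum of $M$ (Benigni, 2020). Here we need a bound for every eigenvector, with no such assumptions.

An edge matrix is a difference of two rank-one matrices:
$$e_ie_j^\top+e_je_i^\top=v_+v_+^\top-v_-v_-^\top,\qquad v_\pm=(e_i\pm e_j)/\sqrt2 .$$
We treat the two parts separately.

**Lemma 4.2 (An edge is almost silent).** Fix $\gamma\in(0,1)$, and let $0<\delta\le1/2$ and $p=2\ell$. Let $A$ be symmetric, with entries in $[0,1]$ and row sums at most $D$. Put $M=A/\sigma$, and let $v\in\{v_+,v_-\}$. If $\tau^2\ge C_0D$ and $n\ge C_0k\ell^2$ for a large enough $C_0=C_0(\gamma)$, then there is a field $B$ such that $vv^\top-B$ is silent and
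$$\|\nabla^*B\|_{L^p}\le C\ell^5\sigma\,\mathcal E_{1+\gamma}.$$

Theorem 4.1 follows by integrating Lemma 3.2 along a path between neighboring graphs.

## 5 Matching Lower Bound

The lower bound holds even if the eigenvalues are withheld. Adding an edge $\{i,j\}$ raises the entry $\Pi_{ij}$, and the increase is easiest to detect when $\Pi_{jj}$ is large.

**Lemma 5.1 (Leakage through one entry).** Let $n\ge15$ and $k\le n/10$. Let $A$ be an adjacency matrix of rank at most two, let $i$ be an isolated node, and let $j\ne i$. Put $h=\mathbb E\,\Pi(A+\sigma W)_{jj}$. Suppose that the released projector satisfies the $(\varepsilon,\delta)$ inequalities between $A$ and the graph obtained by adding $\{i,j\}$. Then
$$(e^\varepsilon-1)\sqrt{\frac h{n-3}}+2\delta\ \ge\ \frac{h-2e^{-n/4}}{16(\|A\|+3\tau+1)} .$$

For the empty graph, $h=k/n$. When $\sqrt D\le\tau\le(1-\gamma)D$, an unbalanced complete bipartite graph can make $h$ of order $D/\tau^2$ while keeping $\|A\|\le2\tau$. These examples give the two terms below.

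**Theorem 5.1 (Limit of amplification).** Fix $\gamma\in(0,1)$. Let $n\ge C$, $1\le k\le n/10$ and $\delta\le c/(n(1+\tau))$. If releasing $\Pi(A+\sigma W)$ is $(\varepsilon,\delta)$-edge DP on $\mathcal G_D$, then
$$\varepsilon\ge c\min\{1,\mathcal E_{1-\gamma}\}.$$

For example, fix $k$, and take $D=\lfloor n^{1/4}\rfloor$ and $\delta=n^{-2}$. At $\tau=0.99D$ the privacy loss is at least a constant. At $\tau=1.01D$ it is $\tilde O(n^{-1/4})$.

The transition has a spectral explanation. The largest possible eigenvalue in $\mathcal G_D$ is $D$, and a low-rank signal separates from the noise when its eigenvalue exceeds $\tau$. This is the phenomenon discovered by Baik, Ben Arous and Péché (2005).

## 6 Noise Calibration and Comparison

**Corollary 6.1 (Least noise).** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and set
$$s=\frac{k}{n\varepsilon^2}+\min\Big\{\frac{D^2}{n},\ \frac{\sqrt{D/n}}{\varepsilon}\Big\}.$$

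1. Truncated Analyze Gauss is $(\varepsilon,\delta)$-edge DP on $\mathcal G_D$ if $\sigma^2\ge C\ell^{10}s$.
2. If $n\ge C$, $k\le n/10$, $\varepsilon\le c$ and $\delta\le c\varepsilon/n^2$, then $(\varepsilon,\delta)$-edge DP of the projector on $\mathcal G_D$ requires $\sigma^2\ge cs$.

To translate this into accuracy, let $U$ and $\tilde U$ collect the top $k$ eigenvectors of $A$ and $\tilde A$. Suppose that $\Delta_k=\lambda_k(A)-\lambda_{k+1}(A)>0$. The Davis–Kahan theorem in the form of Yu et al. (2015, Theorem 2) gives an orthogonal $R$ with $\|\tilde U-UR\|_F\le\sqrt{8k}\,\|\sigma W\|/\Delta_k$. Hence, with probability at least $1-2e^{-n/4}$,
$$\frac1n\|\tilde U-UR\|_F^2\le72\,\sigma^2\,\frac{k}{\Delta_k^2}.$$
Koskela et al. derive their misclassification rates from this quantity, and $\sigma^2$ is the prefactor in their comparison.

**Table 1.** Sufficient noise variance for Analyze Gauss, for $\varepsilon\le1$ and up to logarithmic factors. The last two rows are also necessary under the conditions of Corollary 6.1(2).

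| Released object | Graphs | Prefactor $\sigma^2$ |
|---|---|---|
| Full matrix (standard calibration) | all | $1/\varepsilon^2$ |
| Top $k$ eigenpairs | all | $k/(n\varepsilon^2)+\min\{n,1/\varepsilon\}$ |
| Top $k$ eigenpairs | $\mathcal G_D$ | $k/(n\varepsilon^2)+\min\{D^2/n,\sqrt{D/n}/\varepsilon\}$ |

A degree promise is not needed for privacy if one first applies the edge truncation of Blocki et al. (2013). That map takes values in $\mathcal G_D$, fixes every graph in $\mathcal G_D$, and sends neighbors to graphs that differ in at most three edges. Deleting edges before adding them connects these two graphs inside $\mathcal G_D$. Group privacy then gives $(3\varepsilon,3e^{2\varepsilon}\delta)$-edge DP on all graphs.

## 7 Conclusion and Future Work

We bounded the edge privacy of the leading eigenpairs of a Gaussian-perturbed graph, and gave examples that match the bound up to logarithmic factors away from $\tau=D$. For fixed $k$, the required variance has one term of order $1/(n\varepsilon^2)$, the rate sought by Koskela et al. Its second term comes from small dense subgraphs and cannot be removed for this release.

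The analysis has several limitations. The constants and logarithmic factors are not optimized, so the calibration is asymptotic. We assume exact eigendecomposition and rotation-invariant noise. The lower bound concerns the embedding, and cluster labels computed from it could be more private. The behavior inside the window $\tau=(1+o(1))D$ remains open.

# Appendix

## A Proof of Lemma 3.1

Condition on the component of $W$ orthogonal to $\mathbb T$. The divergence of $B$ involves only derivatives along $\mathbb T$. After rescaling by $\sqrt2$, it therefore suffices to prove the bound for a field on a standard Gaussian space, and then integrate out the conditioning. By density in the Gaussian Sobolev space, we may take $B$ to be polynomial.

Let $L=\nabla^*\nabla$ be the Ornstein–Uhlenbeck number operator, and let $q=p/(p-1)$. We use the dimension-free Riesz transform bound of Arcozzi (1998):
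$$\|\nabla L^{-1/2}g\|_{L^q}\le Cp\|g\|_{L^q}\qquad\text{for mean-zero }g.$$
By duality,
$$\|L^{-1/2}\nabla^*B\|_{L^p}\le Cp\|B\|_{L^p}.\tag{1}$$

Taking $B=\nabla g$ in (1) gives $\|L^{1/2}g\|_{L^p}\le Cp\|\nabla g\|_{L^p}$. Apply this to $g=\langle B,\xi\rangle$, where $\xi$ is an independent standard Gaussian vector, and average the $p$th powers over $\xi$. Minkowski's inequality gives $\mathbb E\|T\xi\|^p\le\|T\|_F^p\,\mathbb E|\xi_1|^p$, with equality when $T$ has rank one. Hence
$$\|L^{1/2}B\|_{L^p}\le Cp\|dB\|_{L^p}.$$

Next,
$$(I+L)^{1/2}-L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty e^{-tL}(1-e^{-t})\,t^{-3/2}\,dt$$
is an average of $L^p$ contractions. Thus $\|(I+L)^{1/2}B\|_{L^p}\le\|B\|_{L^p}+Cp\|dB\|_{L^p}$. Finally, $\nabla^*$ raises the Hermite degree by one, so $\nabla^*B=L^{-1/2}\nabla^*(I+L)^{1/2}B$. Applying (1) finishes the proof. ∎

## B Proof of Lemma 3.2

Let $V=E-B$. We claim that
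$$\mathbb E[\psi(Y_k)\nabla^*V]=0\tag{2}$$
for every bounded measurable $\psi$. Since $\nabla^*V$ is integrable, (2) says that a finite signed measure vanishes. It therefore suffices to treat smooth, compactly supported $\psi$.

Let $g=\lambda_k-\lambda_{k+1}$ and $\chi_r=\min\{1,(g/r-1)_+\}$. The function $\chi_r\psi(Y_k)$ is locally Lipschitz, with polynomially bounded gradient. Where $g>0$, silence gives $(Y+tV(Y))_k=Y_k$ for small $t$. Integration by parts yields
$$\big|\mathbb E[\chi_r\psi(Y_k)\nabla^*V]\big|=\big|\mathbb E[\psi(Y_k)\langle\nabla\chi_r,V\rangle]\big|=O\big(r^{-1}\Pr(g\le2r)\big).$$
In this step, implied constants may depend on everything except $r$.

When $M=0$, the Vandermonde factor in the joint eigenvalue density gives $\Pr(g\le2r)=O(r^2)$. For general $M$, the likelihood ratio has all moments, so Hölder's inequality gives $O(r^{3/2})$. Letting $r\to0$ proves (2).

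Differentiating the Gaussian density and using (2), we obtain
$$\partial_EP(M)=\mathbb E\big[\mathbf 1_{\mathcal S}(Y_k)\tfrac12\langle E,W\rangle\big]=\mathbb E[\mathbf 1_{\mathcal S}(Y_k)\nabla^*B].$$
The lemma follows from Hölder's inequality. ∎

## C Proof of Lemma 4.1

Add a fixed orthonormal eigenbasis of $M$ to $\mathcal V$. For $v\in\mathcal V$, let $Y'$ be the compression of $Y$ to $v^\perp$. Let $\bar y$ and $w$ be the projections of $Mv$ and $Wv$ onto $v^\perp$, and put $y=\bar y+w$. By rotation invariance, $w$ is a standard Gaussian vector independent of $Y'$.

For $z=x+\mathrm i\eta$ with $\eta>0$, write $G=(z-Y)^{-1}$, $G'=(z-Y')^{-1}$ and $G_{vv}=v^\top Gv$. The Schur complement formula gives
$$\frac1{G_{vv}}=z-v^\top Yv-y^\top G'y,\qquad \operatorname{Im}\frac1{G_{vv}}=\eta\,(1+\|G'y\|^2),\tag{3}$$
and consequently
$$|\operatorname{tr}G-\operatorname{tr}G'|=|G_{vv}(1+y^\top G'^2y)|\le1/\eta.\tag{4}$$
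All union bounds below involve polynomially many events. They only affect constants, because $\Lambda\ge\log n$.

**Part 1.** Condition on $Y'$. For a set $J$ of consecutive eigenvalue indices of $Y'$, let $P_J$ be the corresponding projector. The variable $\|P_Jy\|^2$ stochastically dominates $\chi^2_{|J|}$, so it is at least $|J|/2$ except with probability $e^{-|J|/16}$. For $C_1$ large, this holds for all $v$ and all such $J$ with $|J|\ge C_1\Lambda-1$, except with probability $e^{-\Lambda}/2$.

Let $I=[x-r,x+r]$ have $N(I)\ge C_1\Lambda$, and take $z=x+\mathrm ir$. By interlacing, $I$ contains at least $N(I)-1$ eigenvalues of $Y'$. Hence $\|G'y\|^2\ge(N(I)-1)/(4r^2)$, and (3) gives
$$\mu_v(I)\le2r|G_{vv}|\le\frac2{\|G'y\|^2}\le\frac{16r^2}{N(I)}.$$
Summing over the eigenbasis of $M$ gives $N(I)^2\le16nr^2$, so $r>n^{-1/2}$.

**Part 2: concentration.** Let $Q=C_2\Lambda$, where $C_2=C_2(\kappa)$ is large. Taking $c$ small ensures $Q\le\kappa n/16$. Consider the grid
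$$\mathcal Z=\{x+\mathrm i\eta:\ x\in n^{-1}\mathbb Z,\ |x|\le3n,\ \eta=2^j/n\le10n,\ j=0,1,\dots\}.$$
Put $F=\|G'\|_F$. If $\eta^2F^2\ge Q/2$, then $\sqrt\Lambda\,\|G'\|\le\sqrt{2/C_2}\,F$.

We apply Gaussian tail bounds and the Hanson–Wright inequality conditionally on $Y'$. Except with probability $e^{-\Lambda}/4$, they give the following for all $v\in\mathcal V$ and $z\in\mathcal Z$ with $\eta^2F^2\ge Q/2$:
$$\begin{gathered}
|w^\top G'\bar y|\le C\sqrt\Lambda\,\|G'\bar y\|,\qquad |w^\top G'w-\operatorname{tr}G'|\le C\sqrt\Lambda\,F,\\
\|G'w\|\le2F,\qquad \|G'y\|\ge\tfrac12(\|G'\bar y\|+F).
\end{gathered}\tag{5}$$
Here $C$ is absolute. The second line holds because $\|G'y\|^2$ differs from its conditional mean $\|G'\bar y\|^2+F^2$ by at most $C\sqrt\Lambda(\|G'\bar y\|+F)/\eta+C\Lambda/\eta^2$, and likewise with $\bar y=0$.

Except with a further probability $e^{-\Lambda}/4$, we also have $\|Y\|\le2n$ and $|v^\top Wv|\le C\sqrt\Lambda$ for all $v\in\mathcal V$.

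**Choice of $\omega$.** Let $Yu=\lambda u$, and choose a grid value $x$ within $1/n$ of $\lambda$. The function
$$\eta\mapsto\eta^2\|G(x+\mathrm i\eta)\|_F^2=\sum_a\frac{\eta^2}{(x-\lambda_a)^2+\eta^2}$$
is increasing, and grows by at most a factor of four when $\eta$ doubles. By Part 1, it is at most $C_1\Lambda+1$ at $\eta=1/n$. It is at least $n/2$ once $\eta\ge5n$. So some $z=x+\mathrm i\eta\in\mathcal Z$ has $Q\le\eta^2\|G\|_F^2\le4Q$.

For this $z$, set
$$\omega=\lambda-\operatorname{tr}G,\qquad \beta=\operatorname{Im}\omega=\eta\|G\|_F^2 .$$
These do not depend on $v$. We have $Q\le\eta\beta\le4Q$ and $|z-\lambda|\le\sqrt2\,\eta$. By (4), $\eta^2F^2\in[Q-1,4Q+1]$ for every $v$, so (5) applies.

**The eigenvector equation.** Write $u=\alpha v+u'$ with $u'\perp v$. The two components of $Yu=\lambda u$ give
$$\lambda\alpha=v^\top Mu+\alpha\,v^\top Wv+w^\top u',\qquad u'=\alpha G'y+(z-\lambda)G'u'.$$
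The second identity implies $|\alpha|\|G'y\|\le1+\sqrt2$, and hence $|\alpha|(\|G'\bar y\|+F)\le5$. Multiplying it by $w^\top$ and using (4) and (5), we get
$$|w^\top u'-\alpha\operatorname{tr}G|\le C\sqrt\Lambda\,|\alpha|(\|G'\bar y\|+F)+\frac{|\alpha|}\eta+2\sqrt2\,\eta F\le C\sqrt Q .$$
The last step also uses $1/\eta\le F$. Substituting into the first identity gives $|\omega\alpha-v^\top Mu|\le C\sqrt\Lambda$, as required.

**The size of $\omega$.** At least $(1-\kappa)n$ eigenvalues $\theta$ of $M$ satisfy $|\theta|\le\kappa\sqrt n$. The positive numbers $-\operatorname{Im}G_{vv}$ sum to $\beta$ over the eigenbasis of $M$. So some basis vector $v$ with such an eigenvalue satisfies
$$-\operatorname{Im}G_{vv}\le\frac{\beta}{(1-\kappa)n}.\tag{6}$$
For this vector $\bar y=0$. By (3), $1/G_{vv}=\mathrm i\eta+\zeta$, where $\zeta=x-\theta-v^\top Wv-w^\top G'w$.

For $C_2$ large, (4) and (5) give $|w^\top G'w-\operatorname{tr}G|\le\kappa Q/\eta\le\kappa\beta$. Writing $\beta'=\operatorname{Im}\zeta$ and taking $c$ small, we obtain
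$$|\beta'-\beta|\le\kappa\beta,\qquad |\zeta-\omega|\le2\kappa\sqrt n+\kappa|\omega| .$$
Since $-\operatorname{Im}G_{vv}=(\eta+\beta')/|\mathrm i\eta+\zeta|^2$, inequality (6) becomes
$$|\zeta|^2+2\eta\beta'+\eta^2\ge(1-\kappa)n\,\frac{\eta+\beta'}{\beta}\ge\eta^2+(1-\kappa)^2n .$$
The last step uses $\eta/\beta\ge\eta^2/(4Q)$. Moreover, $2\eta\beta'\le16Q\le\kappa n$. It follows that $|\zeta|\ge(1-3\kappa)\sqrt n$, and therefore $|\omega|\ge(1-6\kappa)\sqrt n$. ∎

## D Proof of Lemma 4.2

Set $\kappa=\gamma/24$, $\Lambda=3p\log n$ and $K=2k+\lceil C_1\Lambda\rceil$. For $C_0$ large, we have $K\le n$, $\Lambda\le cn$ and $\|M\|_F^2\le n^2D/\tau^2\le\kappa^3n^2$. Let $\mathcal H$ be the event of Lemma 4.1 for $\mathcal V=\{v,e_1,\dots,e_n\}$. Write $v_a=\langle v,u_a\rangle$.

**The field.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, with $|\varphi'|\le2$. Define
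$$r_0=\max\{\lambda_k-\lambda_K,\,1/n\},\qquad f(Y)=\varphi\Big(\frac{Y-\lambda_kI}{r_0}\Big)v,$$
$$B_1=vf^\top+fv^\top,\qquad B_2=ff^\top,\qquad B=B_1-B_2 .$$
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Together with Weyl's inequality and $r_0\ge1/n$, this shows that $f$ is $Cn^{3/2}$-Lipschitz. Hence
$$\|f\|\le1,\qquad \|df\|_F\le Cn^2\quad\text{almost everywhere.}\tag{7}$$
The vector $v-f$ is orthogonal to $u_1,\dots,u_k$. So $vv^\top-B=(v-f)(v-f)^\top$ is silent.

Until the last step we work on $\mathcal H$, and we assume that the spectrum is simple, which holds almost surely.

**Step 1: the mass of $v$.** Lemma 4.1(2) gives, for all indices $a$ and $l$,
$$(1-\gamma/4)\sqrt n\,|u_a(l)|\le|\langle Me_l,u_a\rangle|+C\sqrt\Lambda .\tag{8}$$
We have $\|Me_l\|^2\le nD/\tau^2$. By Bessel's inequality, every index set $J$ therefore satisfies
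$$\sum_{a\in J}u_a(l)^2\le C\big(D/\tau^2+|J|\Lambda/n\big).$$

If $\tau>(1+\gamma)D$, then $|\langle Me_l,u_a\rangle|\le\sqrt n\,\|u_a\|_\infty/(1+\gamma)$. Maximizing (8) over $l$ gives $\|u_a\|_\infty\le C\sqrt{\Lambda/n}$, so the term $D/\tau^2$ can be dropped.

Since $v_a^2\le u_a(i)^2+u_a(j)^2$, in both cases
$$\sum_{a\in J}v_a^2\le\rho^2\max\Big\{1,\frac{|J|}K\Big\},\qquad \rho^2:=C\Big(\frac{K\Lambda}n+\frac D{\tau^2}\mathbf 1\{\tau\le(1+\gamma)D\}\Big).\tag{9}$$
In particular, $\|f\|\le\rho$ and $\max_a|v_a|\le\rho$. As $K\Lambda\le Ck\ell^4$, we also have $\rho\le C\ell^2\sigma\mathcal E_{1+\gamma}$.

**Step 2: dyadic windows.** By Lemma 4.1(1), $r_0=\lambda_k-\lambda_K>1/n$. For integers $m\ge0$, put
$$r_m=2^mr_0,\qquad I_m=[\lambda_k-r_m,\lambda_k+r_m],\qquad N_m=N(I_m),\qquad \mu_m=\mu_v(I_m).$$
Every $N_m$ is at least $\max\{K/2,C_1\Lambda\}$. Hence $\sqrt{\mu_mN_m}\le\min\{4r_m,\sqrt n\}$. Together with (9), this gives
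$$\sum_{m\ge0}\frac{\sqrt{\mu_mN_m}}{r_m}\le C\log n,\qquad K\mu_m\le2\rho^2N_m .\tag{10}$$

Let $x_a=(\lambda_a-\lambda_k)/r_0$, and define
$$q_{ab}=\frac{\varphi(x_a)-\varphi(x_b)}{\lambda_a-\lambda_b}\quad(a\ne b),\qquad q_{aa}=\frac{\varphi'(x_a)}{r_0}.$$
Then $|q_{ab}|\le2/r_0$, and $q_{ab}=0$ when $a,b\ge K$.

Suppose that $q_{ab}\ne0$, and let $m$ be the least index with $\lambda_a,\lambda_b\in I_m$. The segment between $\lambda_a$ and $\lambda_b$ meets $[\lambda_K,\lambda_k]$. If $m\ge2$, this forces $|\lambda_a-\lambda_b|\ge r_m/4$. In every case,
$$|q_{ab}|\le\sum_{m\ge0}\frac4{r_m}\mathbf 1\{\lambda_a,\lambda_b\in I_m\}.$$
The triangle inequality and (10) now give
$$S:=\Big(\sum_{a,b}q_{ab}^2v_b^2\Big)^{1/2}\le C\log n,\tag{11}$$
$$\sqrt K\max_a\sum_b|q_{ab}|v_b^2\le4\sum_m\frac{\sqrt K\,\mu_m}{r_m}\le C\rho\log n .\tag{12}$$

**Step 3: derivatives.** For $H\in\mathbb S$, write $H_{ab}=u_a^\top Hu_b$. First-order perturbation theory gives
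$$\langle u_a,df[H]\rangle=\sum_bq_{ab}H_{ab}v_b+H_{kk}\,\xi_a+H_{KK}\,\xi_a',\tag{13}$$
where the last two terms come from differentiating $\lambda_k$ and $r_0$:
$$\xi_a=-\frac{(1+x_a)\varphi'(x_a)v_a}{r_0},\qquad \xi_a'=\frac{x_a\varphi'(x_a)v_a}{r_0}.$$
Since $\varphi'$ is supported on $[-1,0]$, both $\|\xi\|$ and $\|\xi'\|$ are at most $2\sqrt{\mu_0}/r_0\le8$. Thus $\|df\|_F\le S+16$, and
$$\|dB_2\|_F\le2\|f\|\,\|df\|_F\le C\rho\log n.\tag{14}$$

The field $B_1$ takes values in the fixed subspace $\mathbb T=\{vh^\top+hv^\top:h\in\mathbb R^n\}$, so we only need its derivative along $\mathbb T$. Note that $\|vh^\top+hv^\top\|_F\ge\|h\|$. Substituting $H_{ab}=v_ah_b+h_av_b$ into (13) gives
$$\|df|_{\mathbb T}\|_F\le\Big(\sum_{a,b}q_{ab}^2v_a^2v_b^2\Big)^{1/2}+\Big(\sum_a\Big(\sum_bq_{ab}v_b^2\Big)^2\Big)^{1/2}+16(|v_k|+|v_K|).$$
The first term is at most $\rho S$, and the last is at most $32\rho$.

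In the middle term, split the inner sum at $b=K$. The part with $b\le K$ contributes at most $\rho S$, by Cauchy–Schwarz and (9). The part with $b>K$ vanishes unless $a<K$, so it contributes at most $C\rho\log n$ by (12). Therefore
$$\|dB_1|_{\mathbb T}\|_F\le C\rho\log n .\tag{15}$$

**Step 4: moments.** On $\mathcal H$ we have (14), (15) and $\|B_1\|_F+\|B_2\|_F\le3\rho$. Off $\mathcal H$ we use (7). Since $\Pr(\mathcal H^c)^{1/p}\le n^{-3}$, this adds at most $C/n\le C\rho$ to each $L^p$ norm. Apply Lemma 3.1 to $B_1$ with the subspace $\mathbb T$, and to $B_2$ with the whole space $\mathbb S$. We obtain
$$\|\nabla^*B\|_{L^p}\le Cp^2\rho\log n\le C\ell^5\sigma\mathcal E_{1+\gamma}.\qquad∎$$

## E Proof of Theorem 4.1

Suppose first that $n<C_0k\ell^2$. For $C$ large, the hypothesis then implies $\varepsilon>\sqrt{2\log(1.25/\delta)}/\sigma$. The standard Gaussian mechanism guarantee applies to the full matrix, and we are done.

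Now let $n\ge C_0k\ell^2$. The hypothesis also implies $\tau^2\ge C_0D$. Indeed, if $\tau\le(1+\gamma)D$, then $\tau^2\ge C\sqrt{nD}\ge CD$. Otherwise $\tau>D$ and $\tau\ge C$.

Let $A,A'\in\mathcal G_D$, where $A'$ is $A$ with the edge $\{i,j\}$ added. Join them by the two segments
$$A+tv_+v_+^\top,\qquad A+v_+v_+^\top-tv_-v_-^\top,\qquad 0\le t\le1 .$$
Every matrix on this path has entries in $[0,1]$, and its row sums are at most those of $A'$. So Lemma 4.2 applies along the whole path.

Fix $\mathcal S$, and let $p=2\ell$. The function $P$ of Lemma 3.2 is either identically zero or everywhere positive. After division by $\sigma$, each segment has length $1/\sigma$. Integrating the derivative of $P^{1/p}$ shows that the endpoint probabilities $P_0,P_1$ satisfy
$$|P_1^{1/p}-P_0^{1/p}|\le\frac{\varepsilon}{ep},$$
provided the constant in the theorem is large enough.

Let $\bar P=\max\{P_0,\delta/3\}$. Since $p\ge\log(3/\delta)$, we have $\bar P^{1/p}\ge1/e$. Hence
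$$P_1\le\bar P\,(1+\varepsilon/p)^p\le e^\varepsilon\bar P\le e^\varepsilon P_0+\delta .$$
The same argument applies with the endpoints exchanged. ∎

## F Proof of Lemma 5.1

Let $E=e_ie_j^\top+e_je_i^\top$. Using the same noise for both graphs, put $\Pi=\Pi(\tilde A)$ and $\Pi'=\Pi(\tilde A+E)$.

**A deterministic inequality.** The matrix $\Omega=E\Pi-\Pi E$ is antisymmetric. Define
$$g(t)=\langle\tilde A+E,\ e^{t\Omega}\Pi e^{-t\Omega}\rangle .$$
Because $\tilde A$ commutes with $\Pi$, we have $g'(0)=\|\Omega\|_F^2$. The double commutator $[\Omega,[\Omega,\Pi]]$ has nuclear norm at most $4\|\Omega\|_F^2$, so $|g''|\le4\|\tilde A+E\|\,\|\Omega\|_F^2$. It follows that
$$\sup_tg(t)-g(0)\ge\frac{\|\Omega\|_F^2}{8\|\tilde A+E\|}.$$
On the other hand, Ky Fan's maximum principle gives
$$g(t)\le\langle\tilde A+E,\Pi'\rangle\le\langle\tilde A,\Pi\rangle+\langle E,\Pi'\rangle=g(0)+2(\Pi'_{ij}-\Pi_{ij}).$$
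Using $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, we also compute
$$\|\Omega\|_F^2=2\big(\Pi_{ii}+\Pi_{jj}-2\Pi_{ii}\Pi_{jj}-2\Pi_{ij}^2\big)\ge2\Pi_{jj}(1-4\Pi_{ii}).$$
Together these show that $\Pi'_{ij}\ge\Pi_{ij}$ always, and that
$$\Pi'_{ij}-\Pi_{ij}\ge\frac{\Pi_{jj}(1-4\Pi_{ii})}{8(\|A\|+3\tau+1)}\,\mathbf 1\{\|W\|\le3\sqrt n\}.\tag{16}$$

**Averaging.** The space $\ker A\cap e_j^\perp$ contains $e_i$ and has dimension at least $n-3$. Rotations of this space preserve $A$, $\Pi_{jj}$, $\|W\|$ and the law of $W$. Averaging over them gives
$$\mathbb E\big[\Pi_{ii}\,\big|\,\Pi_{jj},\|W\|\big]\le\frac k{n-3}\le\frac18,\qquad \mathbb E\,\Pi_{ij}^2\le\frac h{n-3}.$$
By the first bound and (16),
$$\mathbb E\,\Pi'_{ij}-\mathbb E\,\Pi_{ij}\ge\frac{h-2e^{-n/4}}{16(\|A\|+3\tau+1)}.$$

Finally, apply the privacy inequalities to the positive and negative parts of the $(i,j)$ entry, which take values in $[0,1]$. This gives
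$$\mathbb E\,\Pi'_{ij}-\mathbb E\,\Pi_{ij}\le(e^\varepsilon-1)\,\mathbb E|\Pi_{ij}|+2\delta .$$
The second-moment bound completes the proof. ∎

## G Proof of Theorem 5.1

In both examples below, $\|A\|\le2\tau$ and $h\ge c_1/n$ for some $c_1=c_1(\gamma)>0$. For $n$ large and $\delta$ as in the theorem, Lemma 5.1 then gives
$$e^\varepsilon-1\ge\frac{c\sqrt{nh}}{1+\tau}.\tag{17}$$

**The empty graph.** Here $h=k/n$ by symmetry, so $\varepsilon\ge c\min\{1,\sqrt k/\tau\}$. This proves the theorem if $\tau>(1-\gamma)D$ or $\tau\le4/\gamma$. It also proves it if $\tau\ge n/8$, since then $\sqrt{nD}/\tau^2\le8/\tau$.

**A complete bipartite graph.** In the remaining case, set
$$t=1+\gamma/2,\qquad n_2=\min\{D-1,\lfloor n/3\rfloor,\lfloor\tau^2\rfloor\},\qquad n_1=\lceil t^2\tau^2/n_2\rceil .$$
Each of the three numbers in the minimum is at least $t\tau$, so $n_1\le n_2$. Moreover,
$$n_1\le4\tau^2/n_2,\qquad n_2\ge\tfrac14\min\{D,\tau^2\},\qquad t\tau\le\theta:=\sqrt{n_1n_2}\le2\tau .$$

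Let $A$ consist of a complete bipartite graph with sides of sizes $n_1$ and $n_2$, together with isolated nodes. Take $j$ on the first side and $i$ isolated. Both $A$ and the graph with $\{i,j\}$ added belong to $\mathcal G_D$. If $z_1,z_2$ are the normalized indicator vectors of the two sides, then $A=\theta(z_1z_2^\top+z_2z_1^\top)$. Its nonzero eigenvalues are $\pm\theta$.

We use the following outlier theorem (Benaych-Georges and Nadakuditi, 2011). For fixed $t>1$ and a unit vector $z$, the largest eigenvalue of $tzz^\top+W/\sqrt n$ converges in probability to $t+1/t$, while that of $W/\sqrt n$ converges to $2$.

Compress $\tilde A$ to the orthogonal complement of the negative eigenvector of $A$, and lower $\theta$ to $t\tau$. Neither step increases the top eigenvalue. So, with probability at least $1/2$ for large $n$, the top eigenvector $u_1$ of $\tilde A$ satisfies
$$4\tau\,|\langle u_1,z_1\rangle|\ge u_1^\top Au_1\ge\lambda_1(\tilde A)-\sigma\lambda_1(W)\ge\tfrac12(t+1/t-2)\,\tau .$$
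On this event, the diagonal entries of $\Pi$ on the first side sum to at least $\langle u_1,z_1\rangle^2\ge c$. The nodes on that side are exchangeable, so $h\ge c_1/n_1$.

Substituting into (17),
$$e^\varepsilon-1\ge\frac{c\sqrt{n\,n_2}}{\tau^2}\ge\frac{c\sqrt{n\min\{D,\tau^2\}}}{\tau^2}.$$
If $\tau^2\ge D$, the right side is $c\sqrt{nD}/\tau^2$. Otherwise it is $c\sqrt n/\tau\ge c$. Combining this with the bound from the empty graph proves the theorem. ∎

## H Proof of Corollary 6.1

Take $\gamma=1/2$, and recall that $\tau^2=n\sigma^2$.

For part 1, the assumption gives $\tau\ge\sqrt C\,\ell^5\sqrt k/\varepsilon$. It also gives either $\tau\ge2D$ or $\tau^2\ge C\ell^{10}\sqrt{nD}/\varepsilon$. In both cases Theorem 4.1 applies for $C$ large.

For part 2, we may assume $\sigma^2\le s$. Then $\tau\le2n/\varepsilon$, so the condition on $\delta$ in Theorem 5.1 holds. For $\varepsilon$ below the constant of that theorem, we get $\mathcal E_{1/2}\le C\varepsilon$. Hence $\tau^2\ge ck/\varepsilon^2$, and either $\tau>D/2$ or $\tau^2\ge c\sqrt{nD}/\varepsilon$. Dividing by $n$ gives $\sigma^2\ge cs$. ∎
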